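# STRONGLY REGULAR GENERALIZED EQUATIONS WITH SOBOLEV DATA: NONCONVEX SETS OF JACOBIANS AND A SHARP INTEGRABILITY CONDITION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Izmailov's theorem derives strong metric regularity of a generalized equation with a Lipschitzian single-valued part from strong regularity of all linearizations taken from Clarke's generalized Jacobian. This note removes both Lipschitz continuity and the convex hull. The single-valued part is assumed continuous and weakly differentiable, with derivative exceeding $\lambda$ only on a set of measure $o(\lambda^{-k})$. Here $k\le n$ bounds the rank of the solution mapping of one strongly regular linearization. The set of Jacobians, which may be unbounded, must be contractible to the matrix of that linearization by dilations and translations, through sets obeying a uniform a priori estimate. For all $2\le k\le n$, an example shows that $o(\lambda^{-k})$ cannot be replaced by $O(\lambda^{-k})$. A version for maximal monotone set-valued parts and an implicit function theorem are also proved.

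**Key words:** generalized equation, strong regularity, B-differential, Sobolev mapping, topological degree, inverse function theorem.

**AMS subject classifications.** 49J53, 49K40, 90C31, 90C33, 26B10, 46E35.

## 1 Introduction and the main result

We study the generalized equation (GE)

$$\Phi(x)+N(x)\ni 0, \tag{1.1}$$

in which $\Phi:\mathbb R^n\to\mathbb R^n$ is single-valued and $N$ is an arbitrary multifunction from $\mathbb R^n$ to $\mathbb R^n$. Fix a solution $\bar x$, and let $\bar z=(\bar x,-\Phi(\bar x))$ be the corresponding point of the graph $\operatorname{gph}N$. Vector norms are Euclidean, matrix norms are the induced ones, and $|E|$ is the Lebesgue measure of a set $E$.

**Definition 1.1** The multifunction $\Phi+N$ is *strongly metrically regular* at $\bar x$ for $0$ if, for all $y$ close to $0$, the inclusion $\Phi(x)+N(x)\ni y$ has exactly one solution $x(y)$ in some fixed neighborhood of $\bar x$, and $x(\cdot)$ is Lipschitz-continuous. We call a matrix $J$ *regular* if the linearization

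$$x\mapsto\Phi(\bar x)+J(x-\bar x)+N(x)$$

has this property. Its solution mapping is then denoted by $\varphi_J$.

Robinson [17] proved that for smooth $\Phi$, regularity of $\Phi'(\bar x)$ implies strong metric regularity of $\Phi+N$. For Lipschitzian $\Phi$, write $\partial_B\Phi(\bar x)$ for the set of limits of Jacobians at points tending to $\bar x$, and $\partial\Phi(\bar x)$ for its convex hull. The next theorem contains Robinson's result and, for $N\equiv\{0\}$, that of Clarke [4].

**Theorem 1.1 (Izmailov [11])** *If $\Phi$ is Lipschitz-continuous near $\bar x$ and all matrices in $\partial\Phi(\bar x)$ are regular, then $\Phi+N$ is strongly metrically regular at $\bar x$ for $0$.*

Cibulka and Dontchev [2] carried this theorem over to Banach spaces, and [3] gives a counterpart for metric regularity. Both works keep Lipschitz continuity and a convex set of linearizations. The sufficient condition of Gfrerer and Outrata [8] uses a convex hull of Jacobians after a change of coordinates. Gowda [9] avoids convexification for semismooth equations by means of an index condition.

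The closest results we know for non-Lipschitzian data concern usual equations. Kovalev and Onninen [13] proved local invertibility for Sobolev mappings whose Jacobians are kept away from matrices with negative eigenvalues. With Rajala [14], they showed that a nonconstant $f\in W^{1,n}$ with integrable inner distortion is a local homeomorphism if, for some $\delta>-1$, it satisfies $\langle f'(x)v,v\rangle\ge\delta\|f'(x)v\|\|v\|$ for almost all $x$ and all $v$.

Two notions are needed to state our result. The first takes the place of Lipschitz continuity.

**Definition 1.2** Let $O\subset\mathbb R^n$ be an open ball, $\mathcal J\subset\mathbb R^{n\times n}$, and $k\in\{1,\dots,n\}$. We write $\Phi\in\mathcal W_k(O,\mathcal J)$ if $\Phi$ is continuous on $O$ and belongs to $W^{1,1}(O)$, its weak Jacobian $\Phi'(x)$ lies in $\mathcal J$ for almost all $x\in O$, and

$$|\{x\in O\mid \|\Phi'(x)\|>\lambda\}|=o(\lambda^{-k})\quad\text{as }\lambda\to\infty. \tag{1.2}$$

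Every mapping in $W^{1,k}(O)$ satisfies (1.2). The second notion takes the place of regularity of the convex hull.

**Definition 1.3** A set $\mathcal K\subset\mathbb R^{n\times n}$ is *uniformly regular* on $Z\subset\operatorname{gph}N$ if for some $\ell>0$

$$\|(x,u)-(\tilde x,\tilde u)\|\le\ell\,\|K(x-\tilde x)+u-\tilde u\|\qquad\forall\,K\in\mathcal K,\ \forall\,(x,u),(\tilde x,\tilde u)\in Z. \tag{1.3}$$

A set $\mathcal J$ is *regularly contractible* to a regular matrix $A$ if there are a neighborhood $Z$ of $\bar z$ in $\operatorname{gph}N$ and a continuous path $B:[0,1]\to\mathbb R^{n\times n}$, with $B(0)=A$ and $B(1)=0$, such that $t\mathcal J+B(t)$ is uniformly regular on $Z$ for each $t\in(0,1]$. The constant $\ell$ may depend on $t$.

The simplest path is $B(t)=(1-t)A$. It involves only the segments joining $A$ to the elements of $\mathcal J$.

**Theorem 1.2 (main result)** *Let $A$ be a regular matrix, and let $k\in\{1,\dots,n\}$ satisfy $\operatorname{rank}\varphi_A'(\eta)\le k$ for almost all $\eta$ near $0$. Suppose that $\Phi\in\mathcal W_k(O,\mathcal J)$ for a ball $O$ centered at $\bar x$, and that $\mathcal J$ is regularly contractible to $A$.*

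*Then $\Phi+N$ is strongly metrically regular at $\bar x$ for $0$. Moreover, if $\kappa>0$ satisfies*

$$\|x-\tilde x\|\le\kappa\,\|J(x-\tilde x)+u-\tilde u\|\qquad\forall\,J\in\mathcal J,\ \forall\,(x,u),(\tilde x,\tilde u)\in Z, \tag{1.4}$$

*with $Z$ from Definition 1.3, then $x(\cdot)$ has Lipschitz constant $\kappa$ near $0$.*

One can always take $k=n$, and constraints may allow a smaller value. For a complementarity problem, $k$ only has to bound the number of vanishing components of $\Phi(\bar x)$.

For unbounded sets, the uniformity in (1.3) is a genuine assumption. For compact sets of regular matrices it is automatic, which gives the following.

**Corollary 1.1** *Let $\Phi$ be Lipschitz-continuous near $\bar x$. Suppose that for some continuous path $B$ with $B(1)=0$, the matrices $tJ+B(t)$ are regular for all $J\in\partial_B\Phi(\bar x)$ and $t\in[0,1]$.*

*Then $\Phi+N$ is strongly metrically regular at $\bar x$ for $0$. The Lipschitz modulus of $x(\cdot)$ at $0$ is at most the supremum of the Lipschitz moduli of $\varphi_J$ at $0$ over $J\in\partial_B\Phi(\bar x)$.*

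Theorem 1.1 follows by taking $B(t)=(1-t)A$ with any $A\in\partial\Phi(\bar x)$. The improvement is strict already for Lipschitzian data.

**Example 1.1** Let $N$ be the normal cone mapping of $\mathbb R^2_+$, and $\bar x=0$. With $s_\pm=\max\{\pm s,0\}$, put $\Phi(0)=0$ and, for small $x\ne0$,

$$\Phi(x)=H(s(x))x,\qquad H(s)=\begin{pmatrix}1&2s_+\\2s_-&1\end{pmatrix},\qquad s(x)=\sin\ln\ln\frac1{\|x\|}.$$

At points of differentiability, $\Phi'(x)=H(s(x))+o(1)$ as $x\to0$. Hence $\partial_B\Phi(0)=H([-1,1])$. The matrices $tH(s)+(1-t)I=H(ts)$ are P-matrices, so they are regular and Corollary 1.1 applies. However, $\partial\Phi(0)$ contains $(H(1)+H(-1))/2$, all of whose entries equal $1$. This matrix is not regular, since its linearization has a segment of solutions for $y=(\varepsilon,\varepsilon)$, $\varepsilon>0$.

Our second result shows that (1.2) is the right condition.

**Theorem 1.3** *Let $1\le j<k\le n$ be integers, and let $N$ be the normal cone mapping of $\mathbb R^k\times\{0\}\subset\mathbb R^n$. There are a continuous mapping $\Phi\in W^{1,1}(O)$ on the unit ball $O$, with $\Phi(0)=0$, and a set $\mathcal J$ containing $\Phi'(x)$ for almost all $x\in O$, such that:*

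*(a) $|\{x\in O\mid\|\Phi'(x)\|>\lambda\}|\le C\lambda^{-\lceil k/j\rceil}$ for some $C$ and all $\lambda>0$;*

*(b) the convex combinations of $I$ with any $j$ elements of $\mathcal J$ form a uniformly regular set on $\operatorname{gph}N$;*

*(c) $\bar x=0$ is a nonisolated solution of* (1.1).

Here $I$ is regular and $\varphi_I$ is a projection of rank $k$. So the case $j=1$ says that Theorem 1.2 fails for every $k\ge2$ when $o$ is replaced by $O$ in (1.2). In particular, it fails for continuous mappings in $W^{1,p}$ with $p<k$. Condition (1.2) is the price of dropping the convex hull: with the full hull, $W^{1,1}$ suffices by an elementary argument (Remark 3.1).

For $N\equiv\{0\}$, $\Phi\in W^{1,n}$, a straight path and constants bounded in $t$, the local invertibility asserted in Theorem 1.2 follows from [14]. The idea of carrying a topological index along a linear perturbation is taken from [13, 14]. Our proof also uses Ball's way of inverting a Sobolev mapping of degree one [1]. Conditions slightly weaker than $W^{1,n}$ are familiar from the theory of Jacobians and of mappings of finite distortion [10, 12]. The new points are the treatment of an arbitrary $N$, the exponent determined by the rank of $\varphi_A$, and the exact borderline (1.2) for strong metric regularity.

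Section 2 proves Theorem 1.2 and Corollary 1.1, and Section 3 proves Theorem 1.3. Section 4 treats maximal monotone $N$, for which only $x-\tilde x$ needs to be estimated. Section 5 deals with parameters.

## 2 Proof of the main result

Shifting the variable and moving the constant $\Phi(\bar x)$ into $N$, we assume that $\bar x=0$ and $\Phi(0)=0$. We use standard properties of the Brouwer degree [7], and the area formula and maximal function estimates [5]. Two preparatory remarks come first.

**Remark 2.1** Put

$$\varphi=\varphi_A,\qquad\psi(\eta)=\eta-A\varphi(\eta),\qquad z(\eta)=(\varphi(\eta),\psi(\eta)).$$

Then $z(\eta)\in\operatorname{gph}N$ for small $\eta$. Conversely, regularity of $A$ shows that each $(x,u)\in\operatorname{gph}N$ close to $0$ equals $z(Ax+u)$. Thus $z$ maps small neighborhoods of $0$ onto neighborhoods of $0$ in $\operatorname{gph}N$.

Fix an open ball $\Omega$ centered at $0$ so small that $\varphi$ is Lipschitz-continuous on $\Omega$, $\operatorname{rank}\varphi'\le k$ almost everywhere in $\Omega$, $\operatorname{cl}\varphi(\Omega)\subset O$, and $z(\Omega)\subset Z$. Since $\Phi$ is continuous, for small $x$ and $y$ the inclusion $\Phi(x)+N(x)\ni y$ holds if and only if $x=\varphi(\eta)$ for a small $\eta$ satisfying

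$$\Phi(\varphi(\eta))+\psi(\eta)=y. \tag{2.1}$$

**Remark 2.2** Let $\Phi\in\mathcal W_k(O,\mathcal J)$, and let $O_1$ be open with $\operatorname{cl}O_1\subset O$. There are mappings $\Phi_i$ with Lipschitz constants $\lambda_i\ge1$, and Borel sets $E_i$, such that

- $\Phi_i\to\Phi$ uniformly on $O_1$;
- at each $x\in O_1\setminus E_i$, the mapping $\Phi_i$ is differentiable, $\Phi_i(x)=\Phi(x)$ and $\Phi_i'(x)=\Phi'(x)\in\mathcal J$;
- $\sum_i\lambda_i^k|E_i|<\infty$.

This is the usual Lipschitz truncation. Multiplying by a cutoff function, we may regard $\Phi$ as compactly supported, without changing it on $O_1$ or losing (1.2). Let $E(\lambda)$ be the set where the Hardy–Littlewood maximal function of $\|\Phi'\|$ exceeds $\lambda$. For a constant $c$ depending only on $n$, the restriction of $\Phi$ to the complement of $E(\lambda)$ has a $c\lambda$-Lipschitzian extension $\hat\Phi_\lambda$ to $\mathbb R^n$, and

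$$|E(\lambda)|\le\frac c\lambda\int_{\{\|\Phi'\|>\lambda/2\}}\|\Phi'(x)\|\,dx;$$

see [5, Section 6.6.3]. The right-hand side is $o(\lambda^{-k})$. For $k=1$ this follows from integrability of $\Phi'$, and for $k\ge2$ from integrating the distribution function in (1.2).

Take a smooth compactly supported $\Psi_i$ with $\sup\|\Psi_i-\Phi\|\le1/i$. Let $\pi_i$ be the projection onto the ball of radius $1/i$ centered at $0$, and set $\Phi_i=\Psi_i+\pi_i(\hat\Phi_\lambda-\Psi_i)$. This mapping is within $2/i$ of $\Phi$ and equals $\Phi$ outside $E(\lambda)$. If $\lambda$ is large enough, it has Lipschitz constant $\lambda_i=2c\lambda\ge1$, and $\lambda_i^k|E(\lambda)|\le2^{-i}$. Weak derivatives agree almost everywhere on a set where the mappings agree. So we obtain $E_i$ by adding a null set to $E(\lambda)$.

The next lemma turns an estimate for Jacobians into an estimate for increments. The range of $\varphi$ may be a null set on which nothing is known about $\Phi'$. We get around this by translating $\Phi$.

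**Lemma 2.1** *Let $\Phi\in\mathcal W_k(O,\mathcal J)$, let $w:\Omega\to\mathbb R^n$ and $p:\Omega\to\mathbb R^l$ be Lipschitz-continuous, and put $G=\Phi\circ\varphi+w$. Suppose that for almost all $\eta\in\Omega$, all $J\in\mathcal J$ and all $h\in\mathbb R^n$,*

$$\det\big(J\varphi'(\eta)+w'(\eta)\big)>0,\qquad\|p'(\eta)h\|\le\ell\,\big\|\big(J\varphi'(\eta)+w'(\eta)\big)h\big\|. \tag{2.2}$$

*Let $U$ be open with $\operatorname{cl}U\subset\Omega$. Let $V$ be an open ball whose closure misses $G(\partial U)$, and suppose that $|\deg(G,U,y)|=1$ for $y\in V$. Then*

$$\|p(\eta)-p(\tilde\eta)\|\le\ell\,\|G(\eta)-G(\tilde\eta)\|\qquad\forall\,\eta,\tilde\eta\in U\cap G^{-1}(V). \tag{2.3}$$

**Proof.** Apply Remark 2.2 with a neighborhood $O_1$ of $\varphi(\operatorname{cl}U)$. For small $a\in\mathbb R^n$, let

$$F_i(a)=\{\eta\in U\mid\varphi(\eta)+a\in E_i\}.$$

By Fubini's theorem, $\int|F_i(a)|\,da\le|U||E_i|$. Hence, for almost every small $a$,

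$$\sum_i\lambda_i^k|F_i(a)|<\infty. \tag{2.4}$$

As $a\to0$, the mappings $\Phi(\varphi(\cdot)+a)+w(\cdot)$ converge to $G$ uniformly on $\operatorname{cl}U$. For small $a$ they therefore satisfy the assumptions on $V$ and on the degree. It suffices to prove (2.3) for these mappings when (2.4) holds, and then let $a\to0$.

Fix such an $a$, keep the letter $G$ for the translated mapping, and write

$$F_i=F_i(a),\qquad G_i=\Phi_i(\varphi+a)+w,\qquad M=\Phi'(\varphi+a)\varphi'+w'.$$

Then $G_i\to G$ uniformly on $\operatorname{cl}U$. Almost everywhere on $U\setminus F_i$ we have $G_i=G$ and $G_i'=M$. By (2.4), almost every $\eta\in U$ lies outside $F_i$ for all large $i$. So (2.2) gives

$$\det M>0,\qquad\|p'M^{-1}\|\le\ell\qquad\text{almost everywhere in }U. \tag{2.5}$$

Almost everywhere, the Jacobian of $\Phi_i(\varphi+a)$ has norm at most a constant times $\lambda_i$. It vanishes on $\ker\varphi'$, because $\Phi_i$ is Lipschitzian, so its rank is at most $k$. Since $w'$ is bounded, all minors of $G_i'$ are bounded by $C\lambda_i^k$, with $C$ independent of $i$. By (2.4),

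$$\int_{F_i}\big(|\det G_i'|+\|\operatorname{adj}G_i'\|\big)\,d\eta\to0. \tag{2.6}$$

Let $d=\pm1$ be the degree of $G$ over $V$. Take $\zeta\in C_c^\infty(V)$ with $\zeta\ge0$, a vector field $\xi\in C_c^\infty(V;\mathbb R^n)$, and a component $p_r$ of $p$. For large $i$, the set $G_i(\partial U)$ misses $\operatorname{cl}V$, and $G_i$ has degree $d$ over $V$. The integral formula for the degree and the Piola identity, applied to the Lipschitzian mapping $G_i$, give

$$\int_U\zeta(G_i)\det G_i'\,d\eta=d\int_V\zeta\,dy, \tag{2.7}$$

$$\int_Up_r\,(\operatorname{div}\xi)(G_i)\det G_i'\,d\eta=-\int_Up_r'\,(\operatorname{adj}G_i')\,\xi(G_i)\,d\eta. \tag{2.8}$$

By (2.6), the contributions of $F_i$ to these integrals tend to zero. On $U\setminus F_i$, the integrand on the left of (2.7) is $\zeta(G)\det M\ge0$. Fatou's lemma thus shows that $\det M$ is integrable over the preimage in $U$ of each compact subset of $V$. By (2.5), $\|p'\operatorname{adj}M\|\le\ell\det M$. Dominated convergence now yields (2.7) and (2.8) with $G$ and $M$ in place of $G_i$ and $G_i'$.

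There is a set $U_0\subset U$ of full measure that splits into countably many measurable parts, on each of which $G=G_i$ and $M=G_i'$ for some $i$. Applying the area formula to each part, we get

$$\int_{U_0}f\det M\,d\eta=\int_{\mathbb R^n}\ \sum_{\eta\in U_0,\ G(\eta)=y}f(\eta)\,dy \tag{2.9}$$

for measurable $f\ge0$. Compare the case $f=\zeta(G)$ with the limit form of (2.7). It follows that $d=1$, and that almost every $y\in V$ has exactly one preimage $g(y)$ in $U_0$. By (2.9), the limit form of (2.8) becomes

$$\int_Vp_r(g(y))\operatorname{div}\xi(y)\,dy=-\int_V(p_r'M^{-1})(g(y))\,\xi(y)\,dy.$$

So $p\circ g$ has a weak Jacobian of norm at most $\ell$. Since $V$ is convex, $p\circ g$ agrees almost everywhere with an $\ell$-Lipschitzian mapping $q$ on $V$.

The points of $U_0\cap G^{-1}(V)$ at which $p\ne q\circ G$ are sent by $G$ into a null set. By (2.5) and (2.9), they form a null set themselves. Both $p$ and $q\circ G$ are continuous on the open set $U\cap G^{-1}(V)$, so they coincide there. This gives (2.3). ∎

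A perturbation argument worsens the constant in (2.3), and Lemma 2.1 restores it. This makes continuation possible.

**Lemma 2.2** *Let $p=z$ or $p=\varphi$. Let $Q$ be a continuous matrix function on $[t_0,1]$ with $Q(1)=0$, and put*

$$w_t=\psi+Q(t)p,\qquad G_t=\Phi\circ\varphi+w_t.$$

*Suppose that each $w_t$ satisfies* (2.2) *with some constant $\ell_t$. Suppose also that $0\notin G_{t_0}(\partial U)$ and $\deg(G_{t_0},U,0)=1$ for an open ball $U$ centered at $0$ with $\operatorname{cl}U\subset\Omega$. Then $G_1=\Phi\circ\varphi+\psi$ is injective near $0$.*

**Proof.** If $\|Q(s)-Q(t)\|\le1/(2\ell_t)$, then $w_s$ satisfies (2.2) with the constant $2\ell_t$. By compactness, one constant $\ell$ serves for all $t\in[t_0,1]$.

Call $t$ *good* if $\|p(\eta)-p(\tilde\eta)\|\le\ell\|G_t(\eta)-G_t(\tilde\eta)\|$ for all $\eta,\tilde\eta$ in some neighborhood of $0$. Note that $G_t(0)=0$ for all $t$. Lemma 2.1, with a small ball $V$ centered at $0$, shows that $t_0$ is good.

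Let $t$ be good and $\|Q(s)-Q(t)\|\le1/(2\ell)$. Then, near $0$,

$$\|p(\eta)-p(\tilde\eta)\|\le2\ell\,\|G_s(\eta)-G_s(\tilde\eta)\|.$$

If $G_s$ takes the same value at two such points, then so do $p$ and $\varphi$. By the definition of $G_s$, so does $\psi$. As $\eta=A\varphi(\eta)+\psi(\eta)$, the two points coincide. Thus $G_s$ is a continuous injection near $0$, and its degree at $0$ on a small ball is $\pm1$. By Lemma 2.1, $s$ is good.

Since $Q$ is uniformly continuous, finitely many such steps reach $s=1$. ∎

We can now prove Theorem 1.2.

Let $\varphi$ be differentiable at $\eta\in\Omega$, and let $J\in\mathcal J$. Put

$$M(t)=(tJ+B(t))\varphi'(\eta)+\psi'(\eta),\qquad t\in[0,1].$$

Apply (1.3) to $z(\eta+\tau h)$ and $z(\eta)$, divide by $\tau$, and let $\tau\downarrow0$. For $t\in(0,1]$ this gives

$$\|z'(\eta)h\|\le\ell(t)\,\|M(t)h\|,$$

where $\ell(t)$ is the constant for the set $t\mathcal J+B(t)$. We have $M(0)=A\varphi'(\eta)+\psi'(\eta)=I$. In particular, $z'(\eta)$ is injective, and so $M(t)$ is nonsingular for all $t\in[0,1]$. By continuity, $\det M(t)>0$.

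Take $p=z$, and define $Q(t)(x,u)=(B(t)x+(1-t)u)/t$ for $t\in(0,1]$. Then $Q(1)=0$ and $J\varphi'+w_t'=M(t)/t$. Hence each $w_t$ satisfies (2.2). Furthermore,

$$tG_t(\eta)=\eta+t\Phi(\varphi(\eta))+(B(t)-A)\varphi(\eta)$$

tends to $\eta$ uniformly on $\Omega$ as $t\downarrow0$. So the degree assumption of Lemma 2.2 holds for any fixed ball $U$ and small $t_0>0$. We conclude that $G_1$ is injective near $0$.

By invariance of domain, $G_1$ is a homeomorphism between neighborhoods of $0$. For small $y$, equation (2.1) therefore has a unique small solution $\eta(y)$. By Remark 2.1, $x(y)=\varphi(\eta(y))$ is the only solution of $\Phi(x)+N(x)\ni y$ near $0$.

Finally, let $\kappa$ satisfy (1.4); the constant $\ell(1)$ is one possible choice. Then (2.2) holds with $w=\psi$, $p=\varphi$ and $\ell=\kappa$. Being injective, $G_1$ has degree $\pm1$ on a small ball. Lemma 2.1 gives $\|x(y)-x(\tilde y)\|\le\kappa\|y-\tilde y\|$ for small $y$ and $\tilde y$. Theorem 1.2 is proved. ∎

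It remains to derive Corollary 1.1. If $K$ is a regular matrix, then $x=\varphi_K(Kx+u)$ for all $(x,u)\in\operatorname{gph}N$ close to $0$. Hence (1.3) holds for this single matrix, with some $\ell_K$, on some neighborhood $Z_K$. It holds on $Z_K$ with the constant $2\ell_K$ for all matrices within $1/(2\ell_K)$ of $K$.

The set $\{tJ+B(t)\mid J\in\partial_B\Phi(0),\ t\in[0,1]\}$ is compact. By a finite covering, its $\delta$-neighborhood is uniformly regular on a common $Z$ for some $\delta>0$. Let $\mathcal J$ be the $\delta$-neighborhood of $\partial_B\Phi(0)$. It is regularly contractible to $A=B(0)$, and $\Phi\in\mathcal W_n(O,\mathcal J)$ for a small ball $O$. So Theorem 1.2 applies with $k=n$.

If $\kappa$ exceeds the supremum in the corollary, the same covering argument gives (1.4) after $\delta$ and $Z$ are reduced. ∎

## 3 Sharpness of the integrability condition

We prove Theorem 1.3 by repeatedly splitting a Jacobian along rank-one directions. Constructions of this kind were used in [6, 15] to obtain Sobolev mappings with derivatives of low rank; see [16] for the general method. The additional ingredient here is a family of matrices for which low rank guarantees a bounded inverse.

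Put $m=\lceil k/j\rceil-1$, so that $m\ge1$ and $jm<k$. We first work in $\mathbb R^k$.

*The matrices.* Define $S$ by $Se_r=e_{r+1}$ for $r<k$ and $Se_k=\pm e_1$, with the sign chosen so that $\det S=-1$. For $d\in\mathbb R^k_+$, let

$$J(d)=I+(I+2S)\operatorname{diag}(d).$$

Only the identity permutation and the full cycle contribute to the determinant. Hence

$$\det J(d)=\prod_{r=1}^k(1+d_r)-2^k\prod_{r=1}^kd_r. \tag{3.1}$$

In particular, $J(\mathbf 1)$ is singular, where $\mathbf 1=(1,\dots,1)$.

The $r$-th column of $J(d)$ has norm at most $3(1+d_r)$. If some component of $d$ vanishes, then (3.1), Cramer's rule and Hadamard's inequality give $\|J(d)^{-1}\|\le c$, where $c=k3^{k-1}$.

Put $\varepsilon=1/(2c)$. Let $\mathcal J_0$ consist of the matrices within $\varepsilon$ of some $J(d)$ with $d\in\mathbb R^k_+$ having at most $m$ nonzero components. Let $K$ be a convex combination of $I=J(0)$ and $j$ elements of $\mathcal J_0$. Since $J(\cdot)$ is affine, $K$ is within $\varepsilon$ of some $J(d)$ with $d$ having at most $jm<k$ nonzero components. Therefore

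$$\|K^{-1}\|\le2c. \tag{3.2}$$

*One splitting.* Let $D\subset\mathbb R^k$ be bounded and open, and let $b\in\mathbb R^k$, $r\in\{1,\dots,k\}$ and $\delta>0$. For small $\tau>0$, consider

$$h_0(x)=\max\Big\{0,\ 1-|x_r|-\tau\sum_{s\ne r}|x_s|\Big\}\,b.$$

By Vitali's theorem, $D$ can be filled, up to a null set, with disjoint small copies $x^\nu+\rho_\nu\operatorname{supp}h_0$ of the support. Put $h(x)=\sum_\nu\rho_\nu h_0((x-x^\nu)/\rho_\nu)$.

If $\tau$ and all $\rho_\nu$ are small, then $h$ is Lipschitzian, vanishes outside $D$, and satisfies $\sup\|h\|\le\delta$. It is affine on each of countably many disjoint open pieces filling $D$ up to a null set. Its Jacobian is within $\delta$ of $be_r^T$ on pieces of total measure $|D|/2$, and within $\delta$ of $-be_r^T$ on the others.

*The iteration.* Let $f_0(x)=J(\mathbf 1)x$, and let $D_0$ be the open unit ball with $\ker J(\mathbf 1)$ removed. We construct Lipschitzian mappings $f_i$ and decreasing open sets $D_i$ with the following property. The set $D_i$ is a countable disjoint union of open pieces. Each piece has a label $d\in\{0,2^i\}^k$ with more than $m$ nonzero components, and on this piece $f_i$ is affine with

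$$\|f_i'-J(d)\|\le(1-2^{-i})\varepsilon. \tag{3.3}$$

For $i=0$ there is one piece, with the label $\mathbf 1$.

On each piece of $D_i$, perform the splitting successively for every $r$ with $d_r\ne0$, using $b=2^i(I+2S)e_r$. Each splitting is applied on all pieces produced by the previous one, and the mappings $h$ are added to $f_i$. Since $J(d)\pm be_r^T=J(d\pm2^ie_r)$, a splitting replaces $d_r$ by $0$ on half of the measure and by $2^{i+1}$ on the other half.

Call the result $f_{i+1}$. With $\delta$ small enough, (3.3) holds for $i+1$ on all new pieces, and $\sup\|f_{i+1}-f_i\|\le2^{-i}$. Let $D_{i+1}$ be the union of the new pieces whose labels have more than $m$ nonzero components. On the other new pieces $f_{i+1}'\in\mathcal J_0$, and the mapping is never changed there again.

Fix $m+1$ indices. At each step, the measure of the pieces on which all these components are nonzero is multiplied by $2^{-(m+1)}$. Hence

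$$|D_i|\le\binom k{m+1}2^{-i(m+1)}|D_0|. \tag{3.4}$$

The difference $f_{i+1}-f_i$ vanishes outside $D_i$ and has Lipschitz constant $O(2^i)$. Since $m\ge1$, the sequence $f_i$ converges uniformly and in $W^{1,1}$ on the unit ball to a continuous mapping $f$.

Almost everywhere on $D_i\setminus D_{i+1}$ we have $f'=f_{i+1}'\in\mathcal J_0$ and $\|f'\|\le C_12^i$, with $C_1$ independent of $i$. By (3.4), $f'\in\mathcal J_0$ almost everywhere in the ball, and the set where $\|f'\|>\lambda$ has measure $O(\lambda^{-m-1})$. Moreover, $f=f_0=0$ on $\ker J(\mathbf 1)$, which contains a line through $0$.

*The GE.* For $x=(x^1,x^2)\in\mathbb R^k\times\mathbb R^{n-k}$, put

$$\Phi(x)=(f(x^1),x^2),\qquad\mathcal J=\{\operatorname{diag}(J,I)\mid J\in\mathcal J_0\}.$$

Assertions (a) and (c) follow from the properties of $f$. For two points of $\operatorname{gph}N$ we have $x-\tilde x=(v,0)$ and $u-\tilde u=(0,w)$. Hence $\operatorname{diag}(K,I)(x-\tilde x)+u-\tilde u=(Kv,w)$, and (b) follows from (3.2). ∎

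**Remark 3.1** Let $\Phi$ be continuous and in $W^{1,1}$ near $\bar x$, with $\Phi'\in\mathcal J$ almost everywhere. Suppose that $A$ is regular, and that the convex combinations of $A$ with any $n$ elements of $\mathcal J$ form a uniformly regular set on a neighborhood of $\bar z$ in $\operatorname{gph}N$. Then $\Phi+N$ is strongly metrically regular at $\bar x$ for $0$.

Indeed, mollification shows that $\Phi(x)-\Phi(\tilde x)$ lies in the closed convex hull of $\mathcal J(x-\tilde x)$. By Carathéodory's theorem with one prescribed point, each element of the convex hull has the form $K(x-\tilde x)$ for one of the above combinations $K$. Thus $\|z(\eta)-z(\tilde\eta)\|\le\ell\|G_1(\eta)-G_1(\tilde\eta)\|$ near $0$, and invariance of domain gives the claim.

For $n\ge2$, Theorem 1.3 with $k=n$ and $j=n-1$ shows that $n-1$ elements of $\mathcal J$ are not enough in this statement. For $1<j<k$, we do not claim that the exponent $\lceil k/j\rceil$ is optimal.

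## 4 Monotone set-valued parts

Estimate (1.3) controls $u-\tilde u$ as well as $x-\tilde x$, which is restrictive for unbounded sets of matrices. For maximal monotone $N$, and in particular for variational inequalities, another path avoids this requirement. In this case $I$ is regular by Minty's theorem.

**Theorem 4.1** *Let $N$ be maximal monotone, and let $k\in\{1,\dots,n\}$ satisfy $\operatorname{rank}\varphi_I'(\eta)\le k$ for almost all $\eta$ near $0$. Let $\Phi\in\mathcal W_k(O,\mathcal J)$ for a ball $O$ centered at $\bar x$. Suppose that there is a neighborhood $Z$ of $\bar z$ in $\operatorname{gph}N$ such that, for each $\mu\ge0$, estimate* (1.4) *holds with $\mathcal J+\mu I$ in place of $\mathcal J$ and with some constant $\kappa_\mu$.*

*Then $\Phi+N$ is strongly metrically regular at $\bar x$ for $0$, and $x(\cdot)$ has Lipschitz constant $\kappa_0$ near $0$.*

**Proof.** Use the notation of Section 2 with $A=I$, $p=\varphi$ and $Q(t)=\mu I$, where $\mu=(1-t)/t$. We verify the assumptions of Lemma 2.2.

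At a point of differentiability of $\varphi$, put $D=\varphi'(\eta)$, and let $M_K=KD+I-D$ for a matrix $K$. For $J\in\mathcal J$, the hypothesis gives $\|Dh\|\le\kappa_\mu\|M_{J+\mu I}h\|$. If $M_{J+\mu I}h=0$, then $Dh=0$ and hence $h=0$. So these matrices are nonsingular for all $\mu\ge0$.

Monotonicity gives $\langle Dh,(I-D)h\rangle\ge0$, whence $\langle M_Kh,Dh\rangle\ge\langle KDh,Dh\rangle$. Thus $M_K$ is also nonsingular whenever the symmetric part of $K$ is positive definite. Such matrices $K$ form a convex set containing $I$, and containing $J+\mu I$ for large $\mu$. Since $M_I=I$, we obtain $\det M_{J+\mu I}>0$ for all $\mu\ge0$. This proves (2.2).

Fix an open ball $U$ centered at $0$ with $\operatorname{cl}U\subset\Omega$. Suppose that $s\Phi(\varphi)+\psi+\mu\varphi=0$ at some $\eta\in\partial U$, where $s\in[0,1]$ and $\mu\ge1$. Since $\langle\varphi,\psi\rangle\ge0$, we have

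$$\|\psi(\eta)\|^2+\mu^2\|\varphi(\eta)\|^2\le s^2\|\Phi(\varphi(\eta))\|^2.$$

For $s=0$ this is impossible, because $\eta=\varphi(\eta)+\psi(\eta)\ne0$. For large $\mu$ it is impossible for every $s$: it forces $\varphi(\eta)$ to be small, and then $\psi(\eta)$ is small by continuity of $\Phi$.

Starting from a large $\mu$, deform $s$ from $1$ to $0$, and then $\mu$ to $1$. This shows that $\deg(G_{t_0},U,0)=1$ for small $t_0>0$. By Lemma 2.2, $G_1$ is injective near $0$, and the proof ends as for Theorem 1.2. ∎

**Corollary 4.1** *Let $N$ be the normal cone mapping of $\mathbb R^n_+$, and suppose that at most $k$ components of $\Phi(\bar x)$ vanish, where $1\le k\le n$. Let $\Phi$ be continuous and in $W^{1,k}$ near $\bar x$. Suppose that for some $\gamma>0$ and almost all $x$ near $\bar x$,*

$$\max_iv_i(\Phi'(x)v)_i\ge\gamma\|v\|^2\qquad\forall\,v\in\mathbb R^n.$$

*Then $\Phi+N$ is strongly metrically regular at $\bar x$ for $0$, with Lipschitz constant $1/\gamma$.*

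**Proof.** Here $\varphi_I(\eta)=\max\{0,\bar x-\Phi(\bar x)+\eta\}$ componentwise, which has rank at most $k$ near $0$. Let $\mathcal J$ be the set of all matrices satisfying the displayed inequality. For two points of $\operatorname{gph}N$, the differences $v=x-\tilde x$ and $w=u-\tilde u$ satisfy $v_iw_i\ge0$ for all $i$. Hence $\gamma\|v\|^2\le\|v\|\|(J+\mu I)v+w\|$ for all $J\in\mathcal J$ and $\mu\ge0$, and Theorem 4.1 applies. ∎

For instance, multiply the mapping of Example 1.1 by $\ln(1/\|x\|)$. The product is continuous and lies in $W^{1,2}$ near $0$, with Jacobian $\ln(1/\|x\|)(H(s(x))+o(1))$. It is not Lipschitzian, and the convex hull of its Jacobians over any neighborhood of $0$ contains singular matrices. Corollary 4.1 nevertheless applies.

## 5 The implicit function theorem

Now let $\Phi$ depend on a parameter $\sigma\in\mathbb R^s$, and let $\bar x$ solve

$$\Phi(\sigma,x)+N(x)\ni0 \tag{5.1}$$

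for $\sigma=\bar\sigma$. Only Jacobians with respect to $x$ enter the assumptions.

**Theorem 5.1** *Let $\Sigma$ be a neighborhood of $\bar\sigma$, and let $\Phi$ be continuous on $\Sigma\times O$. Suppose that $\Phi(\bar\sigma,\cdot)$ and $N$ satisfy the assumptions of Theorem 1.2 or of Theorem 4.1, and that $\Phi(\sigma,\cdot)\in\mathcal W_k(O,\mathcal J)$ for all $\sigma\in\Sigma$, with the same $k$, $O$ and $\mathcal J$.*

*Then, for $\sigma$ close to $\bar\sigma$, GE* (5.1) *has exactly one solution $x(\sigma)$ in some fixed neighborhood of $\bar x$. With $\kappa$ from* (1.4)*, for $\sigma$ and $\tilde\sigma$ close to $\bar\sigma$,*

$$\|x(\sigma)-x(\tilde\sigma)\|\le\kappa\,\|\Phi(\sigma,x(\tilde\sigma))-\Phi(\tilde\sigma,x(\tilde\sigma))\|. \tag{5.2}$$

*In particular, $x(\cdot)$ is continuous. It is Lipschitz-continuous if $\Phi$ is Lipschitz-continuous in $\sigma$ uniformly in $x$.*

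**Proof.** Normalize as in Section 2, and put $G^\sigma=\Phi(\sigma,\varphi(\cdot))+\psi$. We have shown that $G^{\bar\sigma}$ is injective on the closure of a small ball $U$ centered at $0$. We have also shown that (2.2) holds with $w=\psi$, $p=\varphi$ and $\ell=\kappa$.

Choose a ball $V$ centered at $0$ whose closure misses $G^{\bar\sigma}(\partial U)$. As $\sigma\to\bar\sigma$, the mappings $G^\sigma$ converge to $G^{\bar\sigma}$ uniformly on $\operatorname{cl}U$. So, for $\sigma$ close to $\bar\sigma$, the set $G^\sigma(\partial U)$ misses $\operatorname{cl}V$, and $G^\sigma$ has degree $\pm1$ over $V$. Hence $G^\sigma$ has a zero $\eta(\sigma)\in U$. By Lemma 2.1, $x(\sigma)=\varphi(\eta(\sigma))$ does not depend on the choice of this zero.

For $\sigma$ and $\tilde\sigma$ close to $\bar\sigma$, the vector

$$G^\sigma(\eta(\tilde\sigma))=\Phi(\sigma,x(\tilde\sigma))-\Phi(\tilde\sigma,x(\tilde\sigma))$$

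lies in $V$. Thus (2.3) gives (5.2), and $x(\sigma)\to\bar x$ as $\sigma\to\bar\sigma$.

Finally, by continuity of $\Phi$ and Remark 2.1, every solution of (5.1) with $(\sigma,x)$ close to $(\bar\sigma,\bar x)$ comes from a zero of $G^\sigma$ in $U$. It therefore equals $x(\sigma)$. ∎

## References

[1] J.M. Ball. Global invertibility of Sobolev functions and the interpenetration of matter. Proc. Roy. Soc. Edinburgh Sect. A 88 (1981), 315–328.

[2] R. Cibulka and A.L. Dontchev. A nonsmooth Robinson's inverse function theorem in Banach spaces. Math. Program. 156 (2016), 257–270.

[3] R. Cibulka, A.L. Dontchev, and V.M. Veliov. Lyusternik–Graves theorems for the sum of a Lipschitz function and a set-valued mapping. SIAM J. Control Optim. 54 (2016), 3273–3296.

[4] F.H. Clarke. On the inverse function theorem. Pacific J. Math. 64 (1976), 97–102.

[5] L.C. Evans and R.F. Gariepy. Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton, 1992.

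[6] D. Faraco, C. Mora-Corral, and M. Oliva. Sobolev homeomorphisms with gradients of low rank via laminates. Adv. Calc. Var. 11 (2018), 111–138.

[7] I. Fonseca and W. Gangbo. Degree Theory in Analysis and Applications. Oxford University Press, New York, 1995.

[8] H. Gfrerer and J.V. Outrata. On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives. J. Math. Anal. Appl. 508 (2022), 125895. arXiv:2106.00519.

[9] M.S. Gowda. Inverse and implicit function theorems for H-differentiable and semismooth functions. Optim. Methods Softw. 19 (2004), 443–461.

[10] T. Iwaniec and C. Sbordone. On the integrability of the Jacobian under minimal hypotheses. Arch. Ration. Mech. Anal. 119 (1992), 129–143.

[11] A.F. Izmailov. Strongly regular nonsmooth generalized equations. Math. Program. 147 (2014), 581–590. Revised version: Optimization Online, February 2015.

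[12] J. Kauhanen, P. Koskela, and J. Malý. Mappings of finite distortion: discreteness and openness. Arch. Ration. Mech. Anal. 160 (2001), 135–151.

[13] L.V. Kovalev and J. Onninen. On invertibility of Sobolev mappings. J. Reine Angew. Math. 656 (2011), 1–16. arXiv:0812.2350.

[14] L.V. Kovalev, J. Onninen, and K. Rajala. Invertibility of Sobolev mappings under minimal hypotheses. Ann. Inst. H. Poincaré Anal. Non Linéaire 27 (2010), 517–528.

[15] Z. Liu and J. Malý. A strictly convex Sobolev function with null Hessian minors. Calc. Var. Partial Differential Equations 55 (2016), Article 58.

[16] S. Müller and V. Šverák. Convex integration for Lipschitz mappings and counterexamples to regularity. Ann. of Math. 157 (2003), 715–742.

[17] S.M. Robinson. Strongly regular generalized equations. Math. Oper. Res. 5 (1980), 43–62.
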